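# Robust Linear Estimation over $\mathcal H_2$ Balls of Channels: Algebraic Gains and the Order of Near-Optimal Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Two discrete-time estimation problems are studied for a multivariable channel that lies in a weighted $\mathcal H_2$ ball. One minimizes the worst-case mean-squared error. The other minimizes an average error subject to a worst-case bound. Existing semidefinite programs solve them once the estimator's poles have been fixed. Here they are posed over all causal, stable, linear time-invariant estimators. The data are rational, the weight is stably invertible, and the signal and noise spectra are positive definite.

It is shown that the principal gains of the optimal estimator are algebraic functions of frequency, although the estimator may have infinite order. If the data have degree at most $n$ and the signals have dimension at most $m$, the optimal cost is attained to within $\varepsilon$ by an estimator with $O(m^4n\log^2(\kappa/\varepsilon))$ states, where $\kappa$ depends on the data. Conversely, certain scalar two-tap channels of degree $n$ require $\Omega(n\log^2(1/\varepsilon))$ states as $\varepsilon\to0$. The dependence on $n$ and $\varepsilon$ is therefore sharp. No bound on design time is claimed.

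## Notation

- Frequency responses are functions of $z=e^{-j\theta}$, and $\int$ denotes the mean over $\theta$. Also, $\langle F,F'\rangle=\int\operatorname{tr}F^*F'$ and $\|F\|_2^2=\langle F,F\rangle$.
- $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $s_1\ge s_2\ge\cdots$ are singular values.
- $\mathcal H_2$ and $\mathcal H_\infty$ are the Hardy spaces of causal matrix functions with real impulse responses. $\{F\}_{ca}$ is the part of the Fourier series of $F$ in the powers $z^k$, $k\ge0$.
- $L_+$ and $L_-$ are the subspaces of complex vector-valued $L^2$ spanned by the powers $k\ge0$ and $k<0$. The projections onto them are $P_+$ and $P_-$.
- $\mathsf H_F=P_+F|_{L_-}$ and $\mathsf T_F=P_-F|_{L_-}$ for $F\in L^\infty$. The *Hankel rank* of $F$ is $\operatorname{rank}\mathsf H_F$. It is subadditive under sums and products. By Kronecker's theorem it is finite exactly when $\{F\}_{ca}$ is rational.
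- Rational frequency responses have no poles on the unit circle. Their McMillan degree, or *order*, is $\deg F$. For such $F$, the commutator $P_-F-FP_-$ has rank at most $\deg F$.
- $C$ denotes absolute constants. $\kappa$ denotes constants that depend on the problem, but not on the accuracy parameters $\varepsilon$ and $p$.

## 1 Introduction

Minimax design of Wiener filters and equalizers has a long history [2], [3]. For multivariable channels in an $\mathcal H_2$ ball, Corrêa [4] expressed the causal minimax problem as a semidefinite program (SDP). Corrêa and López-Flores [1] simplified that program. They also introduced a less conservative "average cost/worst-case constraint" (a/w) estimator, again computed by an SDP.

Both designs search a subspace of estimators with prescribed poles. Remark 4.2 of [1] points out that prescribing only the number of states would be preferable, and that the usual elimination argument does not appear to cover the multivariable case. The loss caused by a given subspace can be bounded numerically [4]. These works leave open what the unrestricted optimum looks like and how many states are needed to approach it.

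Both questions are addressed here, for rational data with positive definite spectra and any stably invertible rational weight.

- The principal gains of the optimal estimator satisfy a polynomial equation with rational coefficients (Proposition 3.2).
- For data of degree $n$ and dimension $m$, an order of $Cm^4n\log^2(\kappa/\varepsilon)$ suffices for accuracy $\varepsilon$. In the a/w problem the worst-case constraint is met exactly (Theorem 1).
- For certain scalar data and all small $\varepsilon$, an order of $n\log^2(1/\varepsilon)/2000$ is necessary (Theorem 2).

The closest structural results concern other criteria. Megretski [5] showed that optimal mixed $\mathcal H_2/\mathcal H_\infty$ controllers can have infinite order. Malik et al. [6] and Kargin et al. [7] described non-rational optimal controllers and Wasserstein-robust filters by finitely many parameters, and proposed rational approximation procedures. To my knowledge, no sharp relation between order and accuracy was available for the problems of [1].

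Two features of those problems shape the proof. First, the least favourable channel is itself an unknown causal function, and it multiplies the estimator. Second, the worst case involves the Kronecker product of the estimator and the weight. The gain is thus constrained through the largest eigenvalue of a rational matrix, which is generally irrational and may have corners.

The optimality conditions are therefore lifted to a tensor product, where they yield a Stein equation with a right-hand side of low rank. The usual separation condition on the spectra of its coefficients can fail, but a one-sided estimate survives. Testing that estimate on approximate leading eigenvectors of the weighted signal spectrum bounds the Hankel singular values of the estimator.

Several ingredients are borrowed. The rank argument for separated spectra is that of Beckermann and Townsend [8]. The rational functions used, and the logarithmic integral in the lower bound, go back to Newman [9]. The long-delay argument is familiar from the S-procedure [10], and the duality argument is classical [11]. The factorization in Section 3.2 resembles those of Moser and Veselov [12].

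Section 2 states the problems. Section 3 describes their solutions, Section 4 gives the upper bound, and Section 5 gives the lower bound. Proofs are collected in the Appendix.

## 2 Background and Problem Formulation

### 2.1 $\mathcal H_2$ Estimation

Let $y$ and $v$ be independent, zero-mean, stationary processes of dimensions $m_y$ and $m_v$, with spectra $\Gamma_y=\phi_y\phi_y^*$ and $\Gamma_v=\phi_v\phi_v^*$. An estimator $G$ acts on $Hy+v$ to estimate the $m_e$-dimensional signal $H_Iy$. The channel satisfies $\|(H-H_0)W\|_2\le\gamma$, where $\gamma>0$.

**Standing assumptions.** The functions $H_I\neq0$, $H_0$, $W$, $\phi_y$, $\phi_v$ are rational, belong to $\mathcal H_\infty$, and have degree at most $n$, where $n\ge1$. The last three have inverses in $\mathcal H_\infty$.

Put $m=\max(m_e,m_v,m_y)$ and
$$\phi=W^{-1}\phi_y,\qquad \Gamma=\phi\phi^*,\qquad D=\phi^*\phi,\qquad \rho(z)=\|\Gamma(z)\|=\|D(z)\|.$$
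The channel will be represented by $K=H\phi_y$. With $K_0=H_0\phi_y$ and $K_I=H_I\phi_y$, the uncertainty set and the mean-squared error are
$$\mathcal S_K=\{K\in\mathcal H_2:\ \|(K-K_0)\phi^{-1}\|_2\le\gamma\},\qquad \mathcal J(G;K)=\|K_I-GK\|_2^2+\|G\phi_v\|_2^2 .$$
The worst-case cost and the average cost of [1, Proposition 3.2] are
$$\bar{\mathcal J}(G)=\sup_{K\in\mathcal S_K}\mathcal J(G;K),\qquad \eta(G)=\mathcal J(G;K_0)+\frac{\gamma^2}{m_vm_y}\int\|G\|_F^2\operatorname{tr}\Gamma .$$
By density, the supremum is unchanged if $K$ is required to be rational, as it is in [1].

### 2.2 Minimax and Average Cost/Worst-Case Constraint Problems

The unrestricted versions of Prob. 1 and Prob. 4 of [1] are
$$\underline{\text{Prob. M}}:\quad \bar{\mathcal J}_o=\min_{G\in\mathcal H_\infty}\bar{\mathcal J}(G),$$
$$\underline{\text{Prob. A}}:\quad \min_{G\in\mathcal H_\infty}\eta(G)\quad\text{subject to}\quad\bar{\mathcal J}(G)\le(1+\alpha)\bar{\mathcal J}_o,$$
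where $\alpha>0$. An *$\varepsilon$-solution* is a feasible rational estimator whose cost exceeds the optimal value by at most $\varepsilon$.

## 3 Optimal Estimators

### 3.1 Saddle-Point Conditions

The two problems are treated together through the cost $\bar{\mathcal J}+\tau\eta$, $\tau\ge0$. Define the positive definite rational function
$$R=(1+\tau)\Gamma_v+\tau K_0K_0^*+\frac{\tau\gamma^2\operatorname{tr}\Gamma}{m_vm_y}\,I, \tag{3.1}$$
whose degree is at most $Cmn$.

**Proposition 3.1.** **(a)** Each of Prob. M and Prob. A has a unique solution. That solution either has order at most $Cmn$, or is a nonzero minimizer of $\bar{\mathcal J}+\tau\eta$ for some $\tau\ge0$.

**(b)** Let $G\ne0$ minimize $\bar{\mathcal J}+\tau\eta$. Then there exist $\lambda>0$, $K\in\mathcal S_K\cap\mathcal H_\infty$ and a bounded function $\Psi\ge0$ such that, with $S=R+KK^*+\Psi$,
$$\{GS-K_I(K+\tau K_0)^*\}_{ca}=0, \tag{3.2}$$
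$$\{\lambda(K-K_0)D^{-1}-G^*(GK-K_I)\}_{ca}=0, \tag{3.3}$$
$$\rho\,G^*G\le\lambda I,\qquad(\lambda I-\rho\,G^*G)\Psi=0\quad\text{a.e.} \tag{3.4}$$
∇

**Remark 3.1.** The function $\Psi$ represents the part of the uncertainty budget spent on echoes with very long delays. Such echoes act as additional noise. ∇

Until the end of Section 4.2, $G$ is as in Proposition 3.1(b). Since $G^*$ and $K^*$ have Hankel rank zero, (3.2) and (3.3) imply that
$$GS\quad\text{and}\quad K-\lambda^{-1}G^*GKD\quad\text{have Hankel rank at most }Cn. \tag{3.5}$$

### 3.2 Principal Gains

Put $M=G^*G$, $\Lambda=\lambda D^{-1}$ and $\ell=\lambda/\rho$. Note that $\ell$ is the smallest eigenvalue of $\Lambda$. If $x$ is not an eigenvalue of $\Lambda$, then expanding and using $M\Psi=\ell\Psi$ gives
$$xR-MS+x(K\Lambda-MK)(\Lambda-xI)^{-1}K^*=(xI-M)\Big[R+K\Lambda(\Lambda-xI)^{-1}K^*+\frac{\ell\,\Psi}{\ell-x}\Big]. \tag{3.6}$$
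For $x<0$, the left side has finite Hankel rank and the right side is a product of two Hermitian matrices. This forces the determinant to be rational, and leads to the next proposition.

**Proposition 3.2.** **(a)** There is a polynomial in $x$, of degree $m_y+m_v(m_y+1)$, that vanishes at every eigenvalue of $G(z)^*G(z)$ for almost every $z$ on the unit circle. Its coefficients are rational in $z$, and its leading coefficient has no zeros on the circle.

**(b)** If $m=1$, then $G=Q/\Delta$, where $\Delta$ is outer and
$$|\Delta|^2=\frac{\ell R+a+b+\sqrt{(\ell R+a+b)^2-4\ell Ra}}{2\ell}.$$
Here $Q$, $a\ge0$ and $b\ge0$ are rational functions of degree at most $Cn$. ∇

## 4 Near-Optimal Estimators of Low Order

### 4.1 A Stein Equation

Scaling $G$ by a spectral factor of $\rho/\lambda$ would make it a contraction. That factor is generally irrational, however, and the finite ranks in (3.5) would be lost. Instead, put $\psi=\phi/\sqrt\lambda$ and
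$$\hat G=G\otimes\psi,\qquad \hat K=K\otimes\psi^{-1},\qquad \Xi=\Psi^{1/2}\otimes\psi^{-1},$$
$$\hat R=R\otimes(\psi^*\psi)^{-1},\qquad D_1=D\otimes\Gamma^{-1},\qquad D_2=\rho I_{m_v}\otimes\Gamma^{-1}.$$
Both $\hat G$ and $\hat K$ are causal, and $\|\hat G\|_\infty\le1$ by (3.4).

Define $\Phi:L_-\oplus L^2\to L^2$ by $\Phi(x_1,x_2)=\hat Kx_1+\Xi x_2$. Then define the bounded operators
$$V=P_+\hat G\Phi,\qquad \mathcal G=\hat G|_{L_+},\qquad \mathcal E=\Phi^*|_{L_-},\qquad \mathcal C=\mathcal E\,\mathsf T_{\hat R}^{-1}\mathcal E^*,\qquad \mathcal D=\mathsf T_{D_1}\oplus D_2 .$$

**Proposition 4.1.** The operators
$$V\mathcal E+\mathsf H_{\hat G}\mathsf T_{\hat R}\qquad\text{and}\qquad V(I+\mathcal C)-\mathcal G\mathcal G^*V\mathcal D$$
have rank at most $Cm^2n$. ∇

The operator $\mathcal D$ is positive but need not be a contraction. The following estimate does not require it to be one.

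**Proposition 4.2.** Let $V,\mathcal A,\mathcal C,\mathcal D$ be bounded Hilbert space operators with $0\le\mathcal A\le I$ and $\mathcal C,\mathcal D\ge0$. Suppose that $V(I+\mathcal C)-\mathcal AV\mathcal D$ has rank at most $r$. Then, for each integer $p\ge1$,
$$\langle(I+\mathcal C-\mathcal D)V^*x,V^*x\rangle\le2\cdot4^{-p}\,\|V\|^2(1+\|\mathcal C\|)\,\|x\|^2$$
for all $x$ in a subspace of codimension at most $rp^2$. ∇

### 4.2 Hankel Singular Values

By Proposition 4.1, the term in $\mathcal C$ measures the Hankel operator of $\hat G$. The term in $I-\mathcal D$ is nonnegative on functions of the form $b\otimes e$ when $e(z)$ is a leading eigenvector of $\Gamma(z)$. Such an eigenvector may be discontinuous, so a rational substitute is needed.

**Proposition 4.3.** For each integer $p\ge1$ there is a rational $m_y\times m_y$ function $F$, of degree at most $Cm^2np^2$, such that on the unit circle
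$$0\le F\le I,\qquad \|F\|_F^2\ge4^{-m},\qquad 0\le F(\rho\Gamma^{-1}-I)F\le\kappa4^{-p}I .$$
∇

When Proposition 4.2 is tested on the columns of $F$, their degree is added to the codimension $rp^2$ and does not multiply it. This is why the bound below is quadratic in $p$ for every weight.

**Proposition 4.4.** For every integer $p\ge1$ and every $k\ge Cm^4np^2$,
$$s_{k+1}(\mathsf H_G)\le\kappa2^{-p}.$$
∇

### 4.3 The Order Bound

**Theorem 1.** Under the standing assumptions, let $G_o$ solve Prob. M or Prob. A. Its impulse response is absolutely summable. For every $\varepsilon\in(0,1)$ there is an $\varepsilon$-solution $G_\varepsilon$ with
$$\|G_\varepsilon-G_o\|_\infty\le\varepsilon\qquad\text{and}\qquad\deg G_\varepsilon\le C\,m^4\,n\,\log^2(\kappa/\varepsilon).$$
∇

**Remark 4.1.** Take the pair $(A_G,B_G)$ in [1] from a minimal realization of $G_\varepsilon$. The resulting subspace contains $G_\varepsilon$. Thus, for suitably placed poles, the SDPs of [1] come within $\varepsilon$ of the unrestricted optimum using only this many estimator states. ∇

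## 5 A Scalar Example and a Lower Bound

Let $g$ be the outer function with $g(0)>0$ and
$$|g|^{-1}-|g|=|1-z|\quad\text{on the unit circle}.$$
Then $\sqrt2-1\le|g|\le1$, and
$$|g|^2=1-|\theta|+O(\theta^2)\quad\text{as }\theta\to0. \tag{5.1}$$
Because of this corner, $g$ is not rational. Define the outer functions
$$k=\big((1-z)/g\big)^{1/2},\qquad f=gk=f_0+f_1z+\cdots,$$
with $f_0>0$. Then $g(0)=f_0^2$ and $k(0)=1/f_0$.

For small $\tau\ge0$, the implicit function theorem gives a solution $t$, near $1/f_0$, of
$$t\,\big[f_0^{-1}+\tau(f_0-f_1+tf_0^2)\big]=f_0^{-2}. \tag{5.2}$$
Put $G_*(z)=g(z^n)$ and $K_*(z)=k(z^n)$, and choose the data
$$\phi_y=W=1,\qquad H_I=t,\qquad H_0=f_0-f_1+tf_0^2-f_0z^n,$$
$$\gamma=\|K_*-H_0\|_2,\qquad \Gamma_v=\frac{1-\tau|H_0|^2-\tau\gamma^2}{1+\tau}.$$
Here $\gamma>0$, because $K_*$ is irrational. For small $\tau$ these data satisfy the standing assumptions, and $R=1$. When $\tau=0$, both the signal and the noise are white.

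**Proposition 5.1.** For these data and every $G\in\mathcal H_\infty$,
$$\bar{\mathcal J}(G)+\tau\eta(G)\ge\bar{\mathcal J}(G_*)+\tau\eta(G_*)+\|G-G_*\|_2^2. \tag{5.3}$$
If $\tau=0$, then $G_*$ solves Prob. M. If $\tau>0$, then $\alpha=\bar{\mathcal J}(G_*)/\bar{\mathcal J}_o-1$ is positive, and $G_*$ solves Prob. A for this $\alpha$. ∇

Every near-optimal estimator must therefore reproduce the $n$ corners of $|G_*|^2$.

**Theorem 2.** Fix $n\ge1$. In either case of Proposition 5.1, and for all sufficiently small $\varepsilon$, every $\varepsilon$-solution has order at least
$$\frac{n}{2000}\log^2(1/\varepsilon).$$
∇

**Remark 5.1.** Finite impulse responses do much worse. Take $n=1$ and $\tau=0$. The function $|g|^2$ is smooth on $[0,2\pi]$, so two integrations by parts show that its $N$th Fourier coefficient is asymptotic to $1/(\pi N^2)$. If an $\varepsilon$-solution $G$ has $N$ taps, the same coefficient of $|G|^2$ is zero. By (5.3), $\int\big||G|^2-|g|^2\big|\le C\sqrt\varepsilon$. Hence $N\ge\varepsilon^{-1/4}/C$ for small $\varepsilon$. ∇

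## 6 Concluding Remarks

Under the standing assumptions and for bounded signal dimensions, the number of states needed for the minimax and a/w problems grows in the worst case as $n\log^2(1/\varepsilon)$. Exact optimality may require infinite order, even for a two-tap channel with white signal and noise.

The factor $m^4$ has not been optimized, and $\kappa$ has not been expressed in terms of the data. Singular spectra are not covered. It also remains to find an algorithm that locates the poles of $G_\varepsilon$ in time polynomial in $\log(1/\varepsilon)$.

## 8 Appendix

### Proof of Proposition 3.1

*A formula for the worst case.* Put
$$\mu(G)=\operatorname{ess\,sup}\rho\|G\|^2,\qquad c(K)=\gamma^2-\|(K-K_0)\phi^{-1}\|_2^2 .$$
The first step is to show that
$$\bar{\mathcal J}(G)=\sup_{K\in\mathcal S_K}\big[\mathcal J(G;K)+\mu(G)c(K)\big]. \tag{A.1}$$
The inequality "$\le$" is clear. For the converse, note that $\mu(G)$ is the squared norm of the map $Y\mapsto GY\phi$ on $L^2$. By density and shift invariance, this norm is approached on real polynomials $Y$.

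If $\|Y\|_2^2<c(K)$, then $K+z^NY\phi\in\mathcal S_K$ for large $N$. Moreover,
$$\mathcal J(G;K+z^NY\phi)\to\mathcal J(G;K)+\|GY\phi\|_2^2 ,$$
because the cross terms tend to zero by the Riemann–Lebesgue lemma. This proves (A.1).

**(a)** Both costs are strongly convex and lower semicontinuous for the $L^2$ norm. By (A.1), $\bar{\mathcal J}\ge\gamma^2\mu$, so the sublevel sets of $\bar{\mathcal J}$ are bounded in $\mathcal H_\infty$. A minimizing sequence for either problem is therefore Cauchy in $L^2$, and its limit is the unique solution.

Since $H_I\ne0$, one has $\bar{\mathcal J}_o>0$, so Prob. A is strictly feasible. By the Lagrange multiplier theorem for convex programs [15], its solution minimizes $\eta+\omega\bar{\mathcal J}$ for some $\omega\ge0$. If $\omega>0$, take $\tau=1/\omega$. If $\omega=0$, the solution is the causal Wiener filter for $\eta$, whose order is at most $Cmn$. For Prob. M take $\tau=0$. A zero solution has order zero.

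**(b)** *The saddle point.* On $\mathcal H_\infty\times\mathcal S_K$ consider
$$L(G',K')=\mathcal J(G';K')+\mu(G')c(K')+\tau\eta(G').$$
This function is convex and norm-continuous in $G'$. By the definition of $\mu$, it is concave in $K'$, and it is weakly upper semicontinuous in $K'$. The set $\mathcal S_K$ is weakly compact. Sion's theorem [14] therefore gives $\inf\max L=\max\inf L$. By (A.1), there is a $K$ such that $(G,K)$ is a saddle point.

Introduce a multiplier for the constraint $c(K)\ge0$. This gives $\lambda\ge\mu(G)>0$ such that $K$ maximizes $\mathcal J(G;\cdot)+\lambda c(\cdot)$ over $\mathcal H_2$, with $\lambda=\mu(G)$ if $c(K)>0$. Condition (3.3) and the inequality in (3.4) follow.

*The function $\Psi$.* The gradient of $\mathcal J(\cdot;K)+\tau\eta$ at $G$ is $-2Y$, where
$$Y=K_I(K+\tau K_0)^*-G(R+KK^*)\in L^1 .$$
If $c(K)=0$, then $\{Y\}_{ca}=0$, and one takes $\Psi=0$.

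If $c(K)>0$, then $G$ maximizes $\langle Y,\cdot\rangle$ on $\{G':\mu(G')\le\lambda\}$. Let $w$ be the outer function with $|w|^2=\rho$ and $w(0)>0$. Then $\tilde G=wG/\sqrt\lambda$ maximizes $\langle Y/\bar w,\cdot\rangle$ on the unit ball of $\mathcal H_\infty$. Averaging with the coefficientwise conjugate shows that allowing complex coefficients does not increase the real part of this functional.

By $H^1$–$H^\infty$ duality, the maximum equals the least value of $\int\|Z\|_{\rm tr}$ over all $Z\in L^1$ with $\{Z-Y/\bar w\}_{ca}=0$. Here $\|\cdot\|_{\rm tr}$ is the trace norm. The least value is attained, by weak-$*$ compactness and the F. and M. Riesz theorem [11].

A minimizer satisfies $\operatorname{Re}\operatorname{tr}(Z^*\tilde G)=\|Z\|_{\rm tr}$ a.e. Since $\|\tilde G\|\le1$, the singular value decomposition of $Z$ gives
$$Z=\tilde G|Z|,\qquad(I-\tilde G^*\tilde G)|Z|=0,\qquad\text{where }|Z|=(Z^*Z)^{1/2}.$$
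Thus (3.2) and (3.4) hold with $\Psi=\rho|Z|/\sqrt\lambda\in L^1$.

*Boundedness.* By (3.4), the integrable function
$$u=\operatorname{tr}(GSG^*)+\operatorname{tr}\big[(\lambda KD^{-1}-G^*GK)K^*\big]$$
is a sum of three nonnegative terms:
$$u=\operatorname{tr}(GRG^*)+\frac\lambda\rho\operatorname{tr}\Psi+\lambda\operatorname{tr}(KD^{-1}K^*).$$
By (3.2) and (3.3), $u$ has the same causal part as
$$\tau\operatorname{tr}(K_IK_0^*G^*)+\lambda\operatorname{tr}(K_0D^{-1}K^*).$$
Each term here is a rational function times an anticausal $L^2$ function. Its Fourier coefficients of nonnegative index therefore decay geometrically. As $u$ is real, all its coefficients decay geometrically, so $u$ is bounded. Hence $K$ and $\Psi$ are bounded. ∎

### Proof of Proposition 3.2

**(a)** Let $P(x)$ denote the left side of (3.6), and put $\chi(x)=\det(\Lambda-xI)$. Then $\chi P$ is a matrix polynomial in $x$ of degree $m_y+1$. Its coefficients are bounded, and the leading one is $\pm R$. By (3.5), $\chi(x)P(x)$ has finite Hankel rank for every $x<0$. By interpolation, so does each coefficient.

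Consequently, the coefficients of $q(x)=\det(\chi(x)P(x))$ have finite Hankel rank. By the right side of (3.6), $q(x)$ is real for $x<0$, so these coefficients are real-valued. A real-valued function with a rational causal part is rational.

Let $x$ be an eigenvalue of $M$. Either $\chi(x)=0$, or (3.6) applies and gives $q(x)=0$. The required polynomial is therefore $\chi q$, whose leading coefficient is $\pm\det R$.

**(b)** By (3.5), the nonnegative functions $a=|G|^2S$ and $b=(\ell-|G|^2)|K|^2$ have Hankel rank at most $Cn$. They are therefore rational, of degree at most $Cn$.

By (3.4), $b=(\ell-|G|^2)(S-R)$, so
$$(\ell S-a)(S-R)=bS .$$
The two roots of this quadratic have product $aR/\ell\le S^2$. Hence $S$ is the larger root.

Let $\Delta$ be outer with $|\Delta|^2=S$. Then $Q=G\Delta=GS/\Delta^*$ is causal and has Hankel rank at most $Cn$, as required. ∎

### Proof of Proposition 4.1

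The definitions, the identity $\psi^*\Gamma^{-1}=\lambda^{-1}\psi^{-1}$ and (3.4) give
$$Y_1:=\hat G(\hat R+\hat K\hat K^*+\Xi\Xi^*)=GS\otimes(\psi^*)^{-1},$$
$$Y_2:=\hat K-\hat G^*\hat G\hat KD_1=(K-\lambda^{-1}G^*GKD)\otimes\psi^{-1},$$
$$\Xi=\hat G^*\hat G\,\Xi D_2 .$$
The last line uses the fact that $\Psi^{1/2}$ and $\Psi$ have the same range.

Recall that $A\otimes B=(A\otimes I)(I\otimes B)$. By (3.1) and (3.5), each of $Y_1$, $Y_2$, $\hat R$ and $D_1$ therefore has Hankel rank at most $Cm^2n$.

Since $\hat K^*L_-\subset L_-$, one has $\Phi\mathcal Ex=(\hat K\hat K^*+\Xi\Xi^*)x$ for $x\in L_-$. Therefore
$$V\mathcal E+\mathsf H_{\hat G}\mathsf T_{\hat R}=\mathsf H_{Y_1}-\mathcal G\mathsf H_{\hat R}. \tag{A.2}$$
This proves the first assertion.

Put $U=P_+\Phi$. Since $\mathcal G^*P_+=P_+\hat G^*$,
$$(U-\mathcal G^*V\mathcal D)(x_1,x_2)=\mathsf H_{Y_2}x_1+P_+\hat G^*\hat G\hat K\,\mathsf H_{D_1}x_1 . \tag{A.3}$$
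The terms in $x_2$ cancel exactly, so $\rho$ need not be rational.

Finally, $\mathcal E^*=P_-\Phi$, and hence
$$V=\mathcal GU+\mathsf H_{\hat G}\mathcal E^* .$$
Substituting $\mathsf H_{\hat G}$ from (A.2) and $U$ from (A.3) proves the second assertion. ∎

### Proof of Proposition 4.2

Define the polynomial
$$N_p(\xi)=\prod_{i=0}^{p-1}\big(\xi+4^{-i}/2\big)^p .$$
On $[4^{-i-1},4^{-i}]$, the ratio $|\xi-4^{-i}/2|/(\xi+4^{-i}/2)$ is at most $1/3$. Hence
$$\left|\frac{N_p(-\xi)}{N_p(\xi)}\right|\le1\quad(\xi\ge0),\qquad\left|\frac{N_p(-\xi)}{N_p(\xi)}\right|\le3^{-p}\quad(4^{-p}\le\xi\le1). \tag{A.4}$$

Let $\beta(s)=N_p(-\xi)/N_p(\xi)$, where $\xi=(1-s)/(1+s)$. This is a product of $p^2$ factors $\beta_t(s)=(s-t)/(1-ts)$ with $0<t<1$. Since $1-s\le2\xi$, (A.4) gives
$$|\beta(s)|\le1,\qquad(1-s)\beta(s)^2\le2\cdot4^{-p}\qquad(0\le s\le1). \tag{A.5}$$

Put $E=(I+\mathcal C)^{1/2}$ and $B=E^{-1}\mathcal DE^{-1}\ge0$. Let $\Pi$ be the spectral projection of $B$ on $[0,1]$, and put $B_0=B\Pi$ and $Y=VE\Pi$. Then
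$$Y-\mathcal AYB_0=\big[V(I+\mathcal C)-\mathcal AV\mathcal D\big]E^{-1}\Pi$$
has rank at most $r$. Direct expansion shows that
$$Y-\beta_t(\mathcal A)Y\beta_t(B_0)=(1-t^2)(I-t\mathcal A)^{-1}(Y-\mathcal AYB_0)(I-tB_0)^{-1}.$$
Telescoping over the factors of $\beta$, the operator $Y-\beta(\mathcal A)Y\beta(B_0)$ has rank at most $rp^2$.

Let $x$ lie in the kernel of its adjoint, so that $Y^*x=\beta(B_0)Y^*\beta(\mathcal A)x$. Since $I-B\le0$ on $\ker\Pi$,
$$\langle(I+\mathcal C-\mathcal D)V^*x,V^*x\rangle=\langle(I-B)EV^*x,EV^*x\rangle\le\langle(I-B_0)Y^*x,Y^*x\rangle .$$
By (A.5), the last term is at most $2\cdot4^{-p}\|Y\|^2\|x\|^2$. Finally, $\|Y\|^2\le\|V\|^2(1+\|\mathcal C\|)$. ∎

### Proof of Proposition 4.3

Scaling $\Gamma$ by a constant does not change $\rho\Gamma^{-1}$. Its eigenvalues $\nu_1\ge\dots\ge\nu_{m_y}$ may thus be assumed to lie in $[1/\kappa,1]$. Define
$$\sigma(x)=\frac{N_p(x)^2}{N_p(x)^2+N_p(-x)^2},\qquad \varphi(x)=\prod_{l=1}^{m_y}\sigma(x-\nu_l),\qquad F=\varphi(\Gamma).$$
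The denominator of $\sigma$ has no real zeros, and $0\le\sigma\le1$. By (A.4), $\sigma\ge1/2$ on $[0,1]$ and $\sigma\le9^{-p}$ on $[-1,-4^{-p}]$.

It follows that $0\le F\le I$ and $\varphi(\nu_1)\ge2^{-m}$. For each $i$, either $\nu_1-\nu_i\le4^{-p}$ or $\varphi(\nu_i)\le9^{-p}$. In both cases
$$0\le\varphi(\nu_i)^2(\nu_1/\nu_i-1)\le\kappa4^{-p}.$$
This proves the three inequalities.

The numerator and denominator of $\varphi$ are polynomials of total degree at most $2mp^2$ in $(x,\nu_1,\dots,\nu_{m_y})$, symmetric in the $\nu_l$. The $i$th elementary symmetric function of the $\nu_l$ is a polynomial of degree $i$ in the entries of $\Gamma$.

Hence $F=F_1F_2^{-1}$, where the entries of $F_1$ and $F_2$ are polynomials of degree at most $2mp^2$ in the entries of $\Gamma$. The matrix $F_2$ is invertible on the circle. Each $F_i$ has McMillan degree at most $m\cdot2mp^2\deg\Gamma$, and $\deg\Gamma\le4n$. ∎

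### Proof of Proposition 4.4

Let $e$ be a column of the function $F$ of Proposition 4.3. For $u\in L_+$ with $m_e$ components, put
$$x=u\otimes e,\qquad b=P_-(GK)^*u,\qquad h=P_-G^*u=\mathsf H_G^*u .$$
Impose the following linear conditions on $u$.

1. $x\in L_+$.
2. $P_-\big((GK)^*u\otimes e\big)=b\otimes e$.
3. $P_-(G^*u\otimes\psi^*e)=h\otimes\psi^*e$.
4. $\mathcal E^*V^*x=-\mathsf T_{\hat R}\mathsf H_{\hat G}^*x$.
5. $x$ lies in the subspace given by Proposition 4.2 for $\mathcal A=\mathcal G\mathcal G^*$.

Each of the first three conditions requires a commutator with a rational function to vanish on at most $m$ scalar components. Each thus has codimension at most $m(\deg F+\deg\psi)$. By Propositions 4.1 and 4.2, the last two have total codimension at most $Cm^2np^2$. Altogether, the codimension is at most $Cm^3np^2$.

For such $u$, condition 2 gives
$$V^*x=\big(b\otimes e,\ \Psi^{1/2}G^*u\otimes e\big).$$
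Since $D\le\rho I$, Proposition 4.3 yields
$$\langle(\mathcal D-I)V^*x,V^*x\rangle\le\int\big(|b|^2+|\Psi^{1/2}G^*u|^2\big)\,e^*(\rho\Gamma^{-1}-I)e\le\kappa4^{-p}\|u\|_2^2 .$$
Conditions 3 and 4 give
$$\langle\mathcal CV^*x,V^*x\rangle=\langle\hat R(h\otimes\psi^*e),h\otimes\psi^*e\rangle=\int(h^*Rh)\,|e|^2 .$$
Combining these with condition 5 and $\|x\|_2\le\|u\|_2$,
$$\int(h^*Rh)\,|e|^2\le\kappa4^{-p}\|u\|_2^2 .$$

Now impose the conditions for all columns of $F$ and add the resulting inequalities. The function $R$ is uniformly positive definite, and $\|F\|_F^2\ge4^{-m}$. Hence $\|\mathsf H_G^*u\|_2\le\kappa2^{-p}\|u\|_2$ on a subspace of codimension at most $Cm^4np^2$. The min–max principle completes the proof. ∎

### Proof of Theorem 1

By Proposition 3.1(a), it suffices to treat the case in which Proposition 4.4 applies to $G_o$. Then $\mathsf H_{G_o}$ is of trace class.

For a causal function $Z=\sum_iZ_iz^i$, the coefficients $Z_1,Z_2,\dots$ all occur on two block diagonals of $\mathsf H_Z$. Hence
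$$\sum_{i\ge1}\|Z_i\|\le2\sum_{i\ge1}s_i(\mathsf H_Z). \tag{A.6}$$
This proves absolute summability.

Fix $k=\lceil Cm^4n\rceil p^2$. The matrix Adamyan–Arov–Krein theorem [13] provides a causal, stable, rational $G'$ of order at most $k$ with
$$\|\mathsf H_{G_o-G'}\|\le s_{k+1}(\mathsf H_{G_o}).$$
Choose its constant term to be $G_o(0)$. Since $s_{i+k}(\mathsf H_{G_o-G'})\le s_i(\mathsf H_{G_o})$, (A.6) and Proposition 4.4 give
$$\|G_o-G'\|_\infty\le4k\,s_{k+1}(\mathsf H_{G_o})+2\sum_{i>k}s_i(\mathsf H_{G_o})\le\kappa p^22^{-p}.$$
Averaging $G'$ with its coefficientwise conjugate makes it real and at most doubles its order. Thus any uniform accuracy $\delta\in(0,1)$ is achieved with order at most $Cm^4n\log^2(\kappa/\delta)$.

Both $\bar{\mathcal J}$ and $\eta$ are Lipschitz on bounded subsets of $\mathcal H_\infty$. Taking $\delta=\varepsilon/\kappa$ settles Prob. M.

For Prob. A, the result for Prob. M provides a fixed rational $G_s$ with $\bar{\mathcal J}(G_s)<(1+\alpha)\bar{\mathcal J}_o$. The estimator $G'$ violates the constraint by at most $\kappa\delta$. By convexity, $(1-t)G'+tG_s$ is feasible for some $t\le\kappa\delta$. This estimator is within $\kappa\delta$ of $G_o$, both uniformly and in cost.

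Take $\delta=\varepsilon/\kappa$ again. The fixed order of $G_s$ is absorbed by enlarging $\kappa$. ∎

### Proof of Proposition 5.1

The definitions give $1+|k|^2=|g|^{-2}$ and $gk^2=1-z$. Hence
$$g(1+|k|^2)=1/\bar g,\qquad(1-|g|^2)k=|f|^2k=(1-z)\bar f .$$
Take $n=1$, $\lambda=1$ and $\Psi=0$.

The function in (3.2) is $1/\bar g-t(\bar k+\tau\bar H_0)$. It is anticausal, and its mean is zero by (5.2).

The function in (3.3) is $(1-z)\bar f+t\bar g-H_0$. Its causal part is
$$f_0-f_1-f_0z+tf_0^2-H_0=0 .$$
Thus (3.2)–(3.4) hold. They continue to hold after the substitution $z\mapsto z^n$.

The function $K\mapsto\mathcal J(G_*;K)-\|K-K_0\|_2^2$ is strictly concave, because $|G_*|<1$ a.e. By (3.3), its maximizer over $\mathcal H_2$ is $K_*$. Since $\|K_*-K_0\|_2=\gamma$, it follows that $\bar{\mathcal J}(G_*)=\mathcal J(G_*;K_*)$.

By (3.2), for every $G$,
$$\mathcal J(G;K_*)+\tau\eta(G)=\mathcal J(G_*;K_*)+\tau\eta(G_*)+\int(1+|K_*|^2)\,|G-G_*|^2 .$$
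This proves (5.3) and the two optimality claims.

It remains to show that $\alpha>0$ when $\tau>0$. Otherwise $G_*$ would also solve Prob. M. Consider the saddle point of that problem constructed in the proof of Proposition 3.1. Since $\mu(G_*)=1$, strict concavity forces its channel to be $K_*$.

As $c(K_*)=0$, this gives $\{G_*(\Gamma_v+|K_*|^2)-t\bar K_*\}_{ca}=0$. Subtracting from (3.2) shows that $G_*(1-\Gamma_v)$ has Hankel rank zero. But $1-\Gamma_v$ is rational and strictly positive. Hence $G_*$ would be rational, contradicting (5.1). ∎

### Proof of Theorem 2

Let $G$ be an $\varepsilon$-solution of order $r$. Since $\tau$ is small, (5.3) gives $\|G-G_*\|_2^2\le\varepsilon$ in both cases.

Write $\zeta=z^n=e^{-j\omega}$ and $x=2\tan(\omega/2)$, so that $x$ is a Möbius function of $\zeta$. Define
$$u(x)=\prod_{z:\,z^n=\zeta}\left(1+\frac{1-G(z)G(1/z)}{x}\right).$$
The factor has degree at most $2r+n$ as a function of $z$. Hence $u$ is a rational function of $x$ of degree at most $2r+n$.

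Put $h=\varepsilon^{1/9}$. Call $x$ *good* if $|G(z)-g(\zeta)|\le h^3$ at all $n$ roots $z$. By Chebyshev's inequality, the points of $[-h,h]$ that are not good have measure at most $Cn\varepsilon/h^6=Cnh^3$.

Let $\Omega$ be the set of $x\in[h^2,h]$ such that both $x$ and $-x$ are good. For small $h$,
$$\int_\Omega\frac{dx}{x}\ge\log(1/h)-1 .$$

By (5.1), $|g(\zeta)|^2=1-|x|+O(x^2)$. For $x\in\Omega$, every factor of $u(x)$ is therefore $2+O(h)$, and every factor of $u(-x)$ is $O(h)$. In particular $u\not\equiv0$, and
$$\int_\Omega\log\left|\frac{u(x)}{u(-x)}\right|\frac{dx}{x}\ge n\,\log\frac1{Ch}\,\Big(\log\frac1h-1\Big). \tag{A.7}$$

For complex $a$ and $x>0$, both $|x-a|$ and $|x+a|$ lie between $\big|x-|a|\big|$ and $x+|a|$. Consequently
$$\int_0^\infty\left|\log\left|\frac{x-a}{x+a}\right|\right|\frac{dx}{x}\le\int_0^\infty\log\left|\frac{x+1}{x-1}\right|\frac{dx}{x}=\frac{\pi^2}{2}.$$
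Summing over the zeros and poles of $u$ bounds the left side of (A.7) by $\pi^2(2r+n)$. Therefore
$$r\ge\big(1-o(1)\big)\frac{n\log^2(1/\varepsilon)}{162\,\pi^2}\qquad(\varepsilon\to0).$$
Since $162\pi^2<2000$, the theorem follows. ∎
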